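\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Quantile Conservatism in\\ Offline Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns from logged data can only manage risk if its estimates of the return quantiles are not too optimistic. Ma, Jayaraman, and Bastani showed that a sufficiently penalized empirical distributional Bellman operator gives such estimates: with high probability, its fixed point lies below the true return distribution at every quantile. We give a short proof of their theorem. The key observation is that the empirical Bellman backup of the true return distribution is the conditional expectation of an ordinary empirical distribution. Rewards and transitions therefore need no separate analysis, and a scalar inequality carries the resulting one-step bound to the fixed point. The proof uses no smoothness and removes a factor $\sqrt{5|\mc S|}$ from the error term, where $\mc S$ is the state space. The original theorem also contains a tightness bound with a sign error; we give a counterexample to the printed form and prove the corrected one.
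\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), an overestimated return cannot be corrected by trying the action again. A common remedy is to penalize the estimates until they are lower bounds~\cite{cql}. For risk-sensitive objectives, the bound must cover the quantiles of the return as well as its mean.

Ma, Jayaraman, and Bastani~\cite{codac} introduced \emph{conservative distribution evaluation} (CDE) for this purpose. Their main result~\cite[Theorem 3.6]{codac} compares the fixed point of CDE with the true return distribution, simultaneously at all quantiles. Its proof splits the sampling error into a reward part and a transition part, and applies a different concentration inequality to each. It then differentiates an inverse distribution function to pass to quantiles. Finally, it reaches the fixed point through an induction over Bellman iterates, a telescoping sum, and a limit.

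We give a proof that needs none of these steps. Imagine completing each logged transition with a fresh draw of the true future return. By the Bellman equation, the completed returns are i.i.d.\ samples from the distribution we want to estimate. Averaging out the imagined draws gives exactly the empirical Bellman backup. By Jensen's inequality, the backup inherits the concentration of an empirical distribution function. One more application of the CDE operator then shows that the smallest quantile gap $m$ satisfies $m\ge\beta+\gamma m$, where $\beta$ is the smallest one-step margin and $\gamma$ is the discount factor. Solving for $m$ gives the theorem.

The only external result we use, beyond basic probability, is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, which the original proof also uses. Appendix~\ref{app:reflection} replaces even this by a short counting argument, still with a better constant than in~\cite{codac}.

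\textbf{Related work.}
The theorem is due to~\cite{codac}, as is the plan of bounding one backup of the true return and converting that bound to quantiles with a density lower bound. We know of no other proof of it. The reward--transition split goes back to Keramati et al.~\cite{keramati}. The closest later work is by Iwaki and Osogami~\cite{iwaki}. They bound the fixed point of a penalized \emph{exact} Bellman operator from both sides, and separately bound the sampling error of one backup at a \emph{fixed} quantile level. Cheng and Zhang~\cite{cheng} obtain bounds uniform over quantiles for projected fixed points, under assumptions on the reward densities. They too treat rewards and transitions separately, and then use contraction in the $\infty$-Wasserstein metric. Finite-sample bounds in other metrics appear in~\cite{zhang,rowland24}.

The ingredients of our proof are classical. Conditional expectations of empirical distribution functions are known as Rao--Blackwell estimators~\cite{oreilly}, and a DKW-type inequality for monotone random functions is given in~\cite{anton}. Averaging over permutations and applying Jensen's inequality is Hoeffding's method for $U$-statistics~\cite{hoeffding}. Our fixed-point step is Blackwell's monotonicity and discounting argument~\cite{blackwell}, applied to stochastic dominance; this order was used for distributional Bellman operators in~\cite{rowland18}. Our contribution is to see that the backup of the true return is a Rao--Blackwell estimator of this kind, and to derive the theorem from that fact.

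\section{Background}

\textbf{Offline RL.}
Let $(\mc S,\mc A,P,R,\gamma)$ be a Markov decision process (MDP) with finite $\mc S$ and $\mc A$, bounded rewards, and $\gamma\in(0,1)$. Fix a policy $\pi$ to be evaluated. The dataset $\mc D$ contains $n(s,a)$ tuples $(s,a,r,s')$ for each pair $(s,a)$. We regard the counts as fixed, and the rewards $r\sim R(\cdot\mid s,a)$ and next states $s'\sim P(\cdot\mid s,a)$ as mutually independent. This is the sampling model behind the concentration bounds in~\cite{codac}; it covers i.i.d.\ tuples by conditioning on their state-action pairs. We write $\hat R(\cdot\mid s,a)$ and $\hat P(\cdot\mid s,a)$ for the empirical distributions of $r$ and $s'$.

\textbf{Distributional RL.}
For a family $Z$ of distributions indexed by $(s,a)$, let $\mc T^\pi Z(s,a)$ be the law of
\[
r+\gamma z,\qquad\text{where}\quad (r,s')\sim R(\cdot\mid s,a)\otimes P(\cdot\mid s,a),\quad a'\sim\pi(\cdot\mid s'),\quad z\sim Z(s',a').
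\]
The law $Z^\pi(s,a)$ of the return $\sum_{t\ge0}\gamma^tr_t$ satisfies the Bellman equation $\mc T^\pi Z^\pi=Z^\pi$. The empirical operator $\hat{\mc T}^\pi$ is defined in the same way from $\hat R\otimes\hat P$.

\textbf{Stochastic dominance.}
A bounded random variable $X$ has cumulative distribution function (CDF) $F_X$ and quantiles $F_X^{-1}(\tau)=\inf\{x:F_X(x)\ge\tau\}$ for $\tau\in(0,1]$. At $\tau=0$ we take the right limit.\footnote{With the convention $F_X^{-1}(0)=-\infty$, the conclusions of Theorem~\ref{thm:main} are trivial at $\tau=0$.} We write $X\preceq Y$ if $F_X\ge F_Y$ everywhere, or equivalently if $F_X^{-1}\le F_Y^{-1}$ everywhere. Families are compared and translated separately at each $(s,a)$. For any constant $b$,
\begin{equation}
\label{eq:order}
Z\preceq Z'\ \Longrightarrow\ \hat{\mc T}^\pi Z\preceq\hat{\mc T}^\pi Z',
\qquad\qquad
\hat{\mc T}^\pi(Z+b)=\hat{\mc T}^\pi Z+\gamma b,
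\end{equation}
because $F_{\hat{\mc T}^\pi Z(s,a)}(x)$ is an average of the values $F_{Z(s',a')}((x-r)/\gamma)$.

\textbf{The DKW inequality.}
If $F_n$ is the empirical CDF of $n$ i.i.d.\ real random variables with any CDF $F$, then~\cite{dkw,massart}
\begin{equation}
\label{eq:dkw}
\BP(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}\qquad(\forall t>0).
\end{equation}

\section{Conservative distributional policy evaluation}

We first state the assumptions and recall CDE, and then give the one-step bound (Lemma~\ref{lem:onestep}) and the theorem (Theorem~\ref{thm:main}).

\begin{assumption}
\label{ass:cover}
If a state $s$ occurs in $\mc D$, as a current or next state, then $n(s,a)\ge1$ for every $a\in\mc A$.
\end{assumption}

We write $s\in\mc D$ for these states, and take all extrema over $s\in\mc D$ and $a\in\mc A$. This is the coverage condition of~\cite{codac}, and it serves only to let us iterate $\hat{\mc T}^\pi$ on these pairs. We do not condition on it: Theorem~\ref{thm:main} bounds the probability that coverage holds and the conclusion fails.

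\begin{assumption}
\label{ass:mono}
There is a $\zeta>0$ such that each $Z^\pi(s,a)$ is supported on an interval $[\ell,u]$, which may depend on $(s,a)$, with
\[
F_{Z^\pi(s,a)}(y)-F_{Z^\pi(s,a)}(x)\ge\zeta\,(y-x)\qquad(\ell\le x\le y\le u).
\]
\end{assumption}

This follows from the condition in~\cite{codac} that the CDF is smooth, with derivative at least $\zeta$, on the range of returns.

Given $\alpha>0$, $p>1$, and weights $c_0(s,a)>0$, CDE updates $Z$ by choosing quantile functions $q_{s,a}$ to minimize
\[
\BE_{(s,a)\sim\mc D}\int_0^1\Big(\alpha\,c_0(s,a)\,q_{s,a}(\tau)+\big|q_{s,a}(\tau)-F^{-1}_{\hat{\mc T}^\pi Z(s,a)}(\tau)\big|^p\Big)\,d\tau .
\]
The strictly convex function $q\mapsto\alpha c_0q+|q-y|^p$ is smallest at $q=y-(\alpha c_0/p)^{1/(p-1)}$. Minimizing pointwise, with no constraint on the support, thus gives the \emph{CDE operator} of~\cite{codac}:
\[
\tilde{\mc T}^\pi Z=\hat{\mc T}^\pi Z-c,\qquad\text{where}\quad c(s,a)=\big(\alpha\,c_0(s,a)/p\big)^{1/(p-1)}.
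\]
This is the Bellman operator of the empirical MDP with rewards $r-c(s,a)$, so the return $\tilde Z^\pi$ of that MDP is a bounded fixed point. It is the only fixed point, since $k$ iterations from any $Z$ give the first $k$ discounted rewards plus a remainder $\gamma^kZ(s_k,a_k)$ that vanishes in probability.

Our one lemma says that an empirical backup barely moves the true return distribution.

\begin{lemma}
\label{lem:onestep}
Let $\delta\in(0,1)$, fix any $L\ge\log(3|\mc S||\mc A|/\delta)$, and put $\Delta(s,a)=\zeta^{-1}\sqrt{L/n(s,a)}$. Under Assumption~\ref{ass:mono}, with probability at least $1-\delta$, every pair with $n(s,a)\ge1$ satisfies
\[
Z^\pi(s,a)-\Delta(s,a)\ \preceq\ \hat{\mc T}^\pi Z^\pi(s,a)\ \preceq\ Z^\pi(s,a)+\Delta(s,a).
\]
\end{lemma}

The proof, in Appendix~\ref{app:onestep}, is the completion argument from the introduction. The theorem follows with no further use of probability.

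\begin{theorem}
\label{thm:main}
Let $\delta$ and $\Delta$ be as in Lemma~\ref{lem:onestep}. Under Assumptions~\ref{ass:cover} and~\ref{ass:mono}, with probability at least $1-\delta$, for all $s\in\mc D$, $a\in\mc A$, and $\tau\in[0,1]$,
\begin{align}
F^{-1}_{Z^\pi(s,a)}(\tau)&\ge F^{-1}_{\tilde Z^\pi(s,a)}(\tau)+(1-\gamma)^{-1}\min_{s',a'}\{c(s',a')-\Delta(s',a')\},\label{eq:lower}\\
F^{-1}_{Z^\pi(s,a)}(\tau)&\le F^{-1}_{\tilde Z^\pi(s,a)}(\tau)+(1-\gamma)^{-1}\max_{s',a'}\{c(s',a')+\Delta(s',a')\}.\label{eq:upper}
\end{align}
On the same event, if $\alpha\ge\max_{s,a}\{p\,\Delta(s,a)^{p-1}/c_0(s,a)\}$, then $F^{-1}_{Z^\pi(s,a)}(\tau)\ge F^{-1}_{\tilde Z^\pi(s,a)}(\tau)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The choice $L=5|\mc S|\log(4|\mc S||\mc A|/\delta)$ gives~\cite[Theorem 3.6]{codac}, up to the sign correction below. The smallest permitted $L$ reduces $\Delta$ by a factor of more than $\sqrt{5|\mc S|}$. The event does not involve $\alpha$ or $c_0$, so both may depend on the data. As in~\cite{codac}, integrating over $\tau$ against any probability density gives the same bounds for distorted expectations, including the mean and the conditional value-at-risk.

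In~\cite{codac}, the tightness bound~\eqref{eq:upper} is printed with $c-\Delta$ in place of $c+\Delta$, although the proof there treats only~\eqref{eq:lower} and the condition on $\alpha$. The printed sign cannot be kept.

\begin{proposition}
\label{prop:sign}
There is a one-state, one-action MDP with $Z^\pi$ uniform on $[0,2]$ that has the following property. Given $n$ samples, replace $c+\Delta$ in~\eqref{eq:upper} by $c+\eta_n$, for a number $\eta_n$. If $\eta_n<0$, the resulting bound fails for every dataset. If $\eta_n=o(n^{-1/2})$, its failure probability is at least $1/2-o(1)$.
\end{proposition}

The proof is in Appendix~\ref{app:sign}. Thus the error term in~\eqref{eq:upper} has the right sign and the right order in $n$.

\section{Conclusion}

The CDE guarantee follows from two facts. The empirical backup of the true return is an averaged empirical distribution, and the CDE operator preserves stochastic dominance while discounting translations.

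One limitation is that our event depends on $\pi$. The theorem concerns a fixed policy, so this costs nothing in its statement, but the event constructed in~\cite{codac} has the additional feature of not depending on the policy. Our argument covers $N$ policies at once if $\log N$ is added to $L$. We have not addressed the separate gap-expansion result of~\cite{codac}.

\begin{thebibliography}{99}

\bibitem{anton}
T.~Anton, S.~Roy, and R.~Tourky.
Concentration of randomized functions of uniformly bounded variation.
arXiv:2312.01265, 2023.

\bibitem{book}
M.~G. Bellemare, W.~Dabney, and M.~Rowland.
\emph{Distributional Reinforcement Learning}.
MIT Press, 2023.

\bibitem{blackwell}
D.~Blackwell.
Discounted dynamic programming.
\emph{Ann. Math. Statist.}, 36:226--235, 1965.

\bibitem{cheng}
Z.~Cheng and Z.~Zhang.
Near minimax rates for quantile distributional reinforcement learning.
arXiv:2610.29595, 2026.

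\bibitem{dkw}
A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz.
Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator.
\emph{Ann. Math. Statist.}, 27:642--669, 1956.

\bibitem{gk}
B.~V. Gnedenko and V.~S. Korolyuk.
On the maximum discrepancy between two empirical distributions.
\emph{Dokl. Akad. Nauk SSSR}, 80:525--528, 1951.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{iwaki}
R.~Iwaki and T.~Osogami.
Distorted distributional policy evaluation for offline reinforcement learning.
arXiv:2601.01917, 2026.

\bibitem{keramati}
R.~Keramati, C.~Dann, A.~Tamkin, and E.~Brunskill.
Being optimistic to be conservative: Quickly learning a CVaR policy.
In \emph{AAAI}, 2020.

\bibitem{cql}
A.~Kumar, A.~Zhou, G.~Tucker, and S.~Levine.
Conservative Q-learning for offline reinforcement learning.
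In \emph{NeurIPS}, 2020.

\bibitem{codac}
Y.~J. Ma, D.~Jayaraman, and O.~Bastani.
Conservative offline distributional reinforcement learning.
In \emph{NeurIPS}, 2021. arXiv:2107.06106.

\bibitem{massart}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem{oreilly}
F.~J. O'Reilly and C.~P. Quesenberry.
Uniform strong consistency of Rao--Blackwell distribution function estimators.
\emph{Ann. Math. Statist.}, 43:1678--1679, 1972.

\bibitem{rowland18}
M.~Rowland, M.~G. Bellemare, W.~Dabney, R.~Munos, and Y.~W. Teh.
An analysis of categorical distributional reinforcement learning.
In \emph{AISTATS}, 2018.

\bibitem{rowland24}
M.~Rowland, L.~K. Wenliang, R.~Munos, C.~Lyle, Y.~Tang, and W.~Dabney.
Near-minimax-optimal distributional reinforcement learning with a generative model.
arXiv:2402.07598, 2024.

\bibitem{vc}
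V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory Probab. Appl.}, 16:264--280, 1971.

\bibitem{zhang}
L.~Zhang, Y.~Peng, J.~Liang, W.~Yang, and Z.~Zhang.
Estimation and inference in distributional reinforcement learning.
arXiv:2309.17262, 2023.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:onestep}}
\label{app:onestep}

Fix $(s,a)$, with data $(r_i,s_i')_{i=1}^n$. Let $F$ and $\hat F$ be the CDFs of $Z^\pi(s,a)$ and $\hat{\mc T}^\pi Z^\pi(s,a)$, and write $\Delta=\Delta(s,a)$.

Given $\mc D$, draw $a_i'\sim\pi(\cdot\mid s_i')$ and $z_i\sim Z^\pi(s_i',a_i')$, independently over $i$. Draw also an independent uniform permutation $\sigma$ of $\{1,\dots,n\}$, and let $F_n$ be the empirical CDF of
\[
Y_i=r_i+\gamma z_{\sigma(i)}\qquad(i=1,\dots,n).
\]
Unconditionally, $(r_i)$ and $(z_{\sigma(i)})$ are independent i.i.d.\ sequences, so by the Bellman equation the $Y_i$ are i.i.d.\ with CDF $F$. Conditionally on $\mc D$, each $\sigma(i)$ is uniform, so\footnote{If $\hat{\mc T}^\pi$ is instead defined from the joint empirical law of $(r,s')$, take $\sigma$ to be the identity. The rest of the proof is unchanged.}
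\begin{equation}
\label{eq:key}
\BE[F_n(x)\mid\mc D]=\frac1{n^2}\sum_{i,j}\BP(r_i+\gamma z_j\le x\mid\mc D)=\hat F(x).
\end{equation}
Hence $\|\hat F-F\|_\infty\le\BE[\|F_n-F\|_\infty\mid\mc D]$. By Jensen's inequality and~\eqref{eq:dkw},
\begin{equation}
\label{eq:moment}
\BE\,e^{n\|\hat F-F\|_\infty^2}
\le\BE\,e^{n\|F_n-F\|_\infty^2}
=1+\int_1^\infty\BP\big(e^{n\|F_n-F\|_\infty^2}>v\big)\,dv
\le1+\int_1^\infty\frac{2\,dv}{v^2}=3.
\end{equation}
Since $n\zeta^2\Delta^2=L$, Markov's inequality gives $\BP(\|\hat F-F\|_\infty>\zeta\Delta)\le3e^{-L}\le\delta/(|\mc S||\mc A|)$. So with probability at least $1-\delta$, we have $\|\hat F-F\|_\infty\le\zeta\Delta$ at every pair.

The $Y_i$ lie almost surely in the interval $[\ell,u]$ of Assumption~\ref{ass:mono}, so by~\eqref{eq:key}, $\hat F$ is almost surely supported there too. The claim of the lemma is that
\[
\hat F(x)\le F(x+\Delta)\qquad\text{and}\qquad F(x)\le\hat F(x+\Delta)\qquad(\forall x).
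\]
If $x<\ell$, both left sides are $0$. If $x+\Delta>u$, both right sides are $1$. Otherwise $F(x)+\zeta\Delta\le F(x+\Delta)$ by Assumption~\ref{ass:mono}, and both inequalities follow from $\|\hat F-F\|_\infty\le\zeta\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Work on the event of Lemma~\ref{lem:onestep}. Let $m$ and $M$ be the infimum and supremum of $F^{-1}_{Z^\pi(s,a)}(\tau)-F^{-1}_{\tilde Z^\pi(s,a)}(\tau)$ over $s\in\mc D$, $a\in\mc A$, and $\tau\in[0,1]$. They are finite because both returns are bounded, and by definition
\[
Z^\pi-M\ \preceq\ \tilde Z^\pi\ \preceq\ Z^\pi-m.
\]
Apply $\tilde{\mc T}^\pi$, which fixes the middle term. By~\eqref{eq:order} and Lemma~\ref{lem:onestep},
\[
Z^\pi-\Delta-c-\gamma M\ \preceq\ \tilde Z^\pi\ \preceq\ Z^\pi+\Delta-c-\gamma m.
\]
Therefore $m\ge\min(c-\Delta)+\gamma m$ and $M\le\max(c+\Delta)+\gamma M$. These rearrange to~\eqref{eq:lower} and~\eqref{eq:upper}. Finally, the condition on $\alpha$ says exactly that $c\ge\Delta$ at every pair, in which case $m\ge0$. \qed

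\subsection{Proof of Proposition~\ref{prop:sign}}
\label{app:sign}

Take $\gamma=1/2$ and rewards uniform on $\{0,1\}$, a standard example (see~\cite{book}). By binary expansion, $Z^\pi$ is uniform on $[0,2]$. Its CDF is smooth on this interval, with $\zeta=1/2$. We have $\tilde Z^\pi=\hat Z-2c$, where $\hat Z\in[0,2]$ is the return of the unpenalized empirical MDP. The proposed bound therefore reads
\[
2\tau\le F^{-1}_{\hat Z}(\tau)+2\eta_n\qquad(\forall\tau\in[0,1]).
\]
If $\eta_n<0$, it fails for every $\tau\in[0,1]$ with $\tau>1+\eta_n$. In general, integrating over $\tau$ gives $1\le2\bar r+2\eta_n$, where $\bar r$ is the mean observed reward. If $\eta_n=o(n^{-1/2})$, the probability of this event tends to $1/2$ by the central limit theorem. \qed

\subsection{Removing the DKW inequality}
\label{app:reflection}

This subsection is not needed above. It proves Lemma~\ref{lem:onestep}, and hence Theorem~\ref{thm:main}, without~\eqref{eq:dkw} whenever $L\ge4\log(3|\mc S||\mc A|/\delta)$. That range includes the value of $L$ in~\cite{codac}. We use a second sample, as in~\cite{vc}, and the path count of Gnedenko and Korolyuk~\cite{gk}.

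Let $F_n'$ be the empirical CDF of $n$ further independent draws from $F$, and put $K=\|F_n-F_n'\|_\infty$. By~\eqref{eq:key}, $\hat F-F=\BE[F_n-F_n'\mid\mc D]$, so $\|\hat F-F\|_\infty\le\BE[K\mid\mc D]$.

To bound the tail of $K$, realize the $2n$ draws as $F^{-1}(U_j)$ with independent uniform $U_j$. Read the $U_j$ in increasing order, stepping $+1$ for the first sample and $-1$ for the second. The resulting path is uniform among the $\binom{2n}{n}$ paths from $0$ to $0$. Each value of $n(F_n-F_n')$ is a height of this path, because $F^{-1}(U_j)\le x$ exactly when $U_j\le F(x)$. For $1\le k\le n$, reflection after the first visit to $k$ matches the paths that reach $k$ with the $\binom{2n}{n+k}$ paths from $0$ to $2k$. The same count applies to $-k$, so
\[
\BP(nK\ge k)\le2\,\frac{\binom{2n}{n+k}}{\binom{2n}{n}}
=2\prod_{j=1}^k\Big(1-\frac{k}{n+j}\Big)\le2e^{-k^2/(2n)}.
\]
Since $nK\in\{0,\dots,n\}$, we get $\BP(K>t)\le2e^{-nt^2/2}$ for all $t>0$. The computation in~\eqref{eq:moment} now gives
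\[
\BE\,e^{n\|\hat F-F\|_\infty^2/4}\le\BE\,e^{nK^2/4}\le3.
\]
Thus $\BP(\|\hat F-F\|_\infty>\zeta\Delta)\le3e^{-L/4}\le\delta/(|\mc S||\mc A|)$, and the rest of Appendix~\ref{app:onestep} applies unchanged. \qed

\end{document}
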